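# Differential Privacy of Census Hierarchies without Place Names: Optimal Error at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Census Bureau that publishes group sizes discards the identifiers of households and keeps those of regions. For a single region of $n$ individuals, discarding household identifiers lowers the worst-case error of a private release from order $n$ to order $\sqrt n$. This paper asks what is gained by also discarding the identifiers of the regions, at every level of an $L$-level hierarchy. Error is the number of individuals who must be added or removed before the release equals the data up to renaming. The main result shows that, for all $L\ge2$ and $\epsilon\le1$, *the optimal error of an $\epsilon$-differentially private release is*

$$\Theta\Big(n\cdot\min\Big\{1,\ \frac{\ln(2/\epsilon)}{\ln^{(L-1)}n}\Big\}\Big),$$

where $\ln^{(L-1)}$ is the iterated logarithm and the constants are absolute. For $\epsilon>1$ and $\ln^{(L-1)}n$ above an absolute constant, the numerator becomes $e^{-\epsilon}$. The bound is attained in polynomial time by a recursive mechanism whose post-processing step is a minimum-cost flow. The lower bound also covers approximate differential privacy. Capping the group sizes at a constant removes one iteration of the logarithm.

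## 1 Introduction

Group size queries report how many households have one member, two members, and so on. Kuo et al. [2] and Fioretto, Van Hentenryck, and Zhu [1] study their private release for every region of a geographic hierarchy. Their releases treat the layers of the data differently: households are counted by type, while regions are listed by name.

Counting by type has a large effect on accuracy. Releasing the size of each named household costs a total error of order $n$, whereas the multiset of sizes can be released with error of order $\sqrt n$ [3, 4]. Named regions bring the linear cost back. Indeed, $n/2$ regions, each with one household of size one or two, hold $n/2$ independent private bits.

Many questions about a hierarchy use no place names. An analyst may want the number of blocks in which most households are single persons, or the number of counties with ten or more such blocks. It is therefore natural to apply the group size query *at every level*. A block is described by the multiset of its household sizes, a county by the multiset of its block descriptions, and so on. This paper calls the result the *profile* of the dataset and determines how accurately it can be released.

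**Paper Contributions.** The results are summarized in Table 1. **(1)** The paper gives a polynomial-time mechanism for profiles of any depth. Earlier methods give error $O(n/(\epsilon\ln^{(L-1)}n))$ for fixed $L$, with no efficient implementation (see Section 9). The new mechanism replaces $1/\epsilon$ by $\ln(2/\epsilon)$ at high privacy and by $e^{-\epsilon}$ at low privacy. **(2)** It proves a matching lower bound, with constants independent of the depth. **(3)** It determines the optimal error for $\epsilon\ge1$ when groups have bounded size.

| Levels | $\epsilon\le1$ | $\epsilon\ge1$ | $\epsilon\ge1$, sizes at most $N$ |
|---|---|---|---|
| $L=1$ (known) | $\sqrt{n\ln(2/\epsilon)/\epsilon}$ | $e^{-\epsilon}\sqrt n$ | $e^{-\epsilon}$ |
| $L=2$ | $n\ln(2/\epsilon)/\ln n$ | $e^{-\epsilon}n/\ln n$ | $e^{-\epsilon}n^{N/(N+1)}$ |
| $L\ge3$ | $n\ln(2/\epsilon)/\ln^{(L-1)}n$ | $e^{-\epsilon}n/\ln^{(L-1)}n$ | $e^{-\epsilon}n/(\ln^{(L-2)}n)^{1/N}$ |

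*Table 1: Order of the optimal error for large $n$ and fixed $N\ge2$. All entries are capped at $n$.*

**Paper Organization.** Section 2 defines profiles, Section 3 recalls differential privacy, and Section 4 states the problem and the main theorem. Section 5 shows how to extend a mechanism by one level, and Section 6 iterates this step. Section 7 presents the lower bound and Section 8 treats bounded group sizes. Section 9 discusses related work and Section 10 concludes. All proofs are in the appendix.

## 2 Problem Specification

The data model is that of [1], with all unit quantities equal to one. Each individual belongs to a group, each group lies in a leaf region, and the regions form a tree with $L$ levels.

**Definition 1 (Profile).** Let $\mathcal X_0=\{0,1,2,\dots\}$, with $|s|=s$ and with $0$ regarded as the empty element $\emptyset$. For $k\ge1$, the set $\mathcal X_k$ of *profiles of height $k$* consists of the finite multisets of nonempty elements of $\mathcal X_{k-1}$. The members of $X\in\mathcal X_k$ are its *children*, and its *size* $|X|$ is the sum of their sizes.

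The profile of a group is its size. The profile of a region is the multiset of the nonempty profiles of its groups (for a leaf) or of its subregions. The profile of a dataset is that of its root and lies in $\mathcal X_L$. In particular, $\mathcal X_1$ is the set of group size vectors of [1].

Write $[c]$ for the multiset with the single member $c$, and set $[\emptyset]=0$. Multisets are added and subtracted as vectors of multiplicities. Two elements of $\mathcal X_0$ are *neighbors* if they differ by one. Two elements of $\mathcal X_k$ are neighbors, written $X\sim X'$, if

$$X=V+[c],\qquad X'=V+[c'],\qquad V\in\mathcal X_k,\quad c\sim c'.$$

This is exactly the effect of adding or removing one individual, possibly in a new group or region.

Let $d(X,Y)$ be the shortest-path distance in the neighbor graph, so that $d(X,\emptyset)=|X|$. Equivalently, $d(X,Y)$ is the largest difference between $X$ and $Y$ on any statistic that ignores names and has sensitivity one.

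**Example 1.** Three blocks with household sizes $\{2,1\}$, $\{2,1\}$, and $\{3\}$ give the profile $X=\{\{2,1\},\{2,1\},\{3\}\}\in\mathcal X_2$. The profile $Y=\{\{2,2\},\{1,1\},\{3\}\}$ has the same group size vector at the root, but its single-person households share a block. Their distance is $2$.

**Lemma 1.** *Let $X,Y\in\mathcal X_k$ with $k\ge1$.*

*(a) If $X=\sum_{i=1}^b[c_i]$ and $Y=\sum_{i=1}^b[c'_i]$, with empty terms allowed, then $d(X,Y)=\min_\sigma\sum_i d(c_i,c'_{\sigma(i)})$, where $\sigma$ ranges over permutations. For $k=1$, sorting both lists attains the minimum.*

*(b) If $X-Y=\sum_i y_i([u_i]-[v_i])$ with integers $y_i$, then $d(X,Y)\le\sum_i|y_i|\,d(u_i,v_i)$.*

## 3 Differential Privacy

**Definition 2 (Differential Privacy [5]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$$
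for every set $O$ and all datasets $D,D'$ that differ by the presence of one individual. It is $\epsilon$-differentially private if this holds with $\delta=0$.

Post-processing preserves this guarantee. For datasets that differ by $w$ individuals, the inequality holds with parameters $w\epsilon$ and $\delta\sum_{i=0}^{w-1}e^{i\epsilon}$ (*group privacy*). The mechanisms of this paper read only the profile, so it suffices to check their privacy on neighboring profiles. The lower bounds apply to mechanisms that read the whole dataset.

Throughout the paper,
$$\theta=\min\{\epsilon,1\},\qquad q=e^{-\epsilon},\qquad \epsilon_0=\epsilon-\theta/2 .$$
The letter $Z$ denotes double-geometric noise [6], with $\Pr[Z=z]\propto e^{-\epsilon_0|z|}$ on the integers. It satisfies
$$\mathbb E|Z|=1/\sinh\epsilon_0\le 6q/\theta. \tag{1}$$

## 4 The Privacy-Preserving Profile Release Problem

Given a dataset with profile $X\in\mathcal X_L$ and a public bound $n\ge|X|$, the problem is to privately release $\hat X\in\mathcal X_L$ with small *error* $\mathbb E\,d(X,\hat X)$.

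Since $\hat X$ is itself a hierarchy, its group size tables satisfy the consistency and validity conditions of [1]. Faithfulness can be restored when the total number $G$ of groups is public.

**Lemma 2.** *If $X$ has $G$ groups, then deleting the smallest groups of $\hat X$, or adding groups of size one, until it has $G$ groups at most doubles $d(X,\hat X)$.*

Let $\ln^{(j)}$ denote the $j$-fold iterate of $x\mapsto\max\{1,\ln x\}$, and $\exp^{(j)}$ the $j$-fold iterate of $\exp$.

**Theorem 1.** *There are absolute constants $c_0,C_0,\ell_0>0$ with the following property. Let $L\ge2$, $n\ge2$, and $\epsilon>0$, and put*
$$\ell=\ln^{(L-1)}n,\qquad R=n\cdot\min\Big\{1,\ \frac{e^{-\epsilon}\ln(2/\theta)}{\ell}\Big\}.$$

*(a) If $\epsilon\le1$ or $\ell\ge\ell_0$, some $\epsilon$-differentially private mechanism has error at most $C_0R$ on every dataset of at most $n$ individuals. Its expected running time on these datasets is polynomial in $n$.*

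*(b) Every $(\epsilon,\delta)$-differentially private mechanism with $\delta\le\theta/6$ has error at least $c_0R$ on some dataset of at most $n$ individuals. This holds even if the region hierarchy and the list of groups in each region are public.*

The running time counts each Bernoulli or geometric sample as one step. For $\epsilon\le1$, the theorem has three immediate consequences.

1. For small $\alpha$, the population needed for error $\alpha n$ is $\exp^{(L-1)}(\Theta(\alpha^{-1}\ln(2/\epsilon)))$. Each added level exponentiates it.
2. With two levels, error $o(n)$ is possible exactly when $\epsilon=n^{-o(1)}$.
3. For fixed $\epsilon$, error $o(n)$ is possible exactly when $\log^*n-L\to\infty$.

In the case left out of (a), Theorem 2 below with $t=16$ still gives the bound, with a constant that depends on $L$. Some such dependence is necessary there. A one-person dataset has $L+1$ two-person neighbors with distinct profiles. If the error is at most $1/2$, each of these profiles is output on the one-person dataset with probability at least $q/2$. So for $n=2$ the error is at least $\frac12\min\{1,(L+1)q\}$.

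## 5 The Flow-Based Lifting Mechanism

This section turns a mechanism $\mathcal M$ on $\mathcal X_{k-1}$ into a mechanism on $\mathcal X_k$. Call $\mathcal M$ *$(\beta,A)$-accurate* if
$$\mathbb E\,d(\mathcal M(c),c)\le q\,(\beta|c|+A)\quad\text{for every input }c.$$

Applying $\mathcal M$ to every child would pay the additive term $A$ once per child. *Children much larger than $A$ can afford this term, while the smaller ones come in boundedly many types and can share one noisy table of counts.* The table is specified as follows.

**Definition 3 (Type table).** A *type table* with integer threshold $m$ and loss $\eta$ consists of a map $\pi:\mathcal X_{k-1}\to\mathcal X_{k-1}$ and a set $E$ of pairs from its image, such that:

1. $|\pi(c)|\le|c|$ for all $c$, and $\pi(c)=\emptyset$ if $|c|>2m$.
2. $d(c,\pi(c))\le q\eta|c|$ if $|c|\le2m$, and $\eta=0$ if $\epsilon>1$.
3. If $c\sim c'$ and $\pi(c)\ne\pi(c')$, then $E$ contains $(\pi(c),\pi(c'))$ or its reverse.

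Its *length* is $W=\sum_{(u,v)\in E}d(u,v)$.

Whether a child is small is itself sensitive, so the split is randomized. For a parameter $\gamma\in(0,1]$, a child of size $s$ is sent to $\mathcal M$ with probability
$$h(s)=\frac1{1+e^{\gamma(m-s)}} .$$
There is one exception. If $q<e^{-\gamma m/2}$, called the *hard case*, then $h(s)=1$ for all $s>2m$. This keeps the error proportional to $e^{-\epsilon}$ however large $\epsilon$ is.

> **Algorithm 1: Lift$(\mathcal M)$ on input $X\in\mathcal X_k$**
>
> 1. Draw $g\ge0$ with $\Pr[g=j]=(1-e^{-\gamma})e^{-\gamma j}$. Append $g$ empty children to the list of children of $X$.
> 2. Independently for each $c$ in the list, set $\bar c=\mathcal M(c)$ with probability $h(|c|)$, and $\bar c=\pi(c)$ otherwise. Let $\bar X=\sum_c[\bar c]$.
> 3. Let $\tilde X=\bar X+\sum_{(u,v)\in E}Z_{uv}([u]-[v])$, where the $Z_{uv}$ are independent copies of $Z$.
> 4. Return the profile $\hat X$ given by Model 1, breaking ties by a fixed rule.

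> **Model 1: The post-processing step**
> $$\begin{aligned}\underset{y\in\mathbb Z^E}{\text{Minimize}}\quad&\sum_{(u,v)\in E}d(u,v)\,|y_{uv}|\\ \text{Subject to}\quad&\hat X=\tilde X+\sum_{(u,v)\in E}y_{uv}([u]-[v])\ \ge\ 0 .\end{aligned}$$

The empty children of step 1 hide the arrival of an individual who creates a new child. Model 1 is a minimum-cost flow problem in which the vertex $\emptyset$ has unconstrained supply.

**Example 2.** For $k=1$ the types are group sizes. Noise on the pair $(s,s-1)$ changes the number of groups of size at least $s$, and no other such cumulative count. Step 3 thus extends the cumulative counts of [1, 2] from a path of sizes to a graph of types.

Both of the following lemmas assume that $\mathcal M$ is $(\beta,A)$-accurate and that
$$\beta\le1,\qquad 1\le A\le m,\qquad m\ge48/\gamma^2. \tag{2}$$

**Lemma 3.** *If $\mathcal M$ is $\epsilon'$-differentially private with $\epsilon'\ge\epsilon_0$, then Lift$(\mathcal M)$ is $(\epsilon'+2\gamma)$-differentially private.*

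**Lemma 4.** *Lift$(\mathcal M)$ is $(\beta+\eta+3A/m,\ A+12W/\theta)$-accurate.*

The table and the recursive call reuse the same privacy budget, so each level costs only $2\gamma$. The relative error $\beta$ also grows only additively. These two facts make the final constants independent of $L$.

## 6 A Polynomial-Time Optimal Mechanism

At high privacy, the table at height two would need $\exp(\mathrm{poly}(1/\epsilon))$ types if it listed all small group size vectors. Rounding reduces this number to a power of $1/\epsilon$, which produces the factor $\ln(2/\epsilon)$ in Theorem 1.

**Lemma 5.** *Let $t$ be a power of two and $M\ge t^2$. The profiles $c\in\mathcal X_1$ with $|c|\le M$ can be rounded to profiles $\pi(c)$ with $|\pi(c)|\le|c|$ and $d(c,\pi(c))\le2|c|/t$, so that $\pi$ takes at most $\exp\big(3t(3+\log_2(M/t^2))\big)$ values.*

Fix a power of two $t\ge16$ and let $a=\lceil1/\theta\rceil$. Start from $\mathcal M_0(s)=\max\{0,s+Z\}$ and $A_0=256a^2$. For $k\ge1$, let $\mathcal M_k=\text{Lift}(\mathcal M_{k-1})$ with
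$$\gamma_k=\theta\,2^{-k-2},\qquad m_k=2^k\,t\,A_{k-1}.$$
On children of size at most $2m_k$, the map $\pi$ is the identity, except that it is the rounding of Lemma 5 when $k=2$ and $\epsilon\le1$. The remaining choices are as follows.

- For $k=1$, $E$ is the cycle $0,1,\dots,2m_1,0$, and $A_1=64a\,m_1$.
- For $k\ge2$, $E$ contains each unordered pair of values of $\pi$ once, and $A_k=25a\,m_kB_k^2$. Here $B_2=(2a)^{2300t}$ and $B_k=k^{2m_k}$ for $k\ge3$.

**Theorem 2.** *For $L\ge2$, the mechanism $\mathcal M_L$ is $\epsilon$-differentially private and $(9/t,A_L)$-accurate. Moreover, $t\le A_L$ and*
$$A_L^5\le\exp^{(L-1)}\big(C_1t\ln(2/\theta)\big)$$
*for an absolute constant $C_1\ge1$.*

Theorem 1(a) follows by taking the largest $t$ for which the right side is at most $n$.

## 7 A Matching Lower Bound

The lower bound hides many independent bits in a dataset so that they can be read from its profile. The difficulty is that renaming regions can make different bit strings look alike.

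**Definition 4 (Cube).** A *cube* of height $k$, dimension $F$, weight $w$, and quality $\alpha$ is a collection of datasets $D(x)$, $x\in\{0,1\}^F$, such that:

1. All have the same $k$-level hierarchy and the same nonempty groups.
2. Changing a bit from $0$ to $1$ adds $w$ individuals.
3. Their profiles $\varphi(x)$ satisfy $d(\varphi(x),\varphi(y))\ge\alpha w\|x-y\|_1$.

Its *population* is $\max_x|\varphi(x)|$.

**Lemma 6.** *Consider a cube of dimension $F$, weight $w\le1/\theta$, and quality $7/8$. Every $(\epsilon,\delta)$-differentially private mechanism with $\delta\le\theta/6$ has error at least $qwF/20$ on one of its datasets.*

The starting cube lives in a single region. It is a variant of the multiscale encoding of Manurangsi [4].

**Lemma 7.** *For all integers $J,\rho\ge1$, there is a cube of height $1$, dimension $\rho J$, weight $w=2^{J-1}$, quality $1$, and population at most $4w\rho^2J$.*

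The next lemma is the main step. *Seven eighths of the bits of each small region are frozen to serve as its name, and a larger region is named by the set of names of its children.* Higher levels then need no further individuals for naming, so the total loss over all levels is a constant factor.

**Lemma 8.** *Suppose there is a cube of height $k_0<L$, dimension $8f$, weight $w$, quality $1$, and population at most $s\le n$. Suppose also that $f\ge8$ is even and $n\le\exp^{(L-k_0)}(f/3)$. Then there is a cube of height $L$, weight $w$, quality $7/8$, population at most $n$, and dimension at least $fn/(2s)$.*

Theorem 1(b) follows from these three lemmas with $f=\Theta(\ell)$.

## 8 Bounded Group Sizes

The 2010 Census tables truncated large group sizes [1, 2]. For constant $\epsilon$, the datasets of Section 7 only use groups of size $O(\ell)$, so a cap above that size does not lower the error. A constant cap does.

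**Theorem 3.** *Fix $N\ge2$ and $L\ge2$, and consider datasets of at most $n$ individuals whose groups have at most $N$ members. For $\epsilon\ge1$ and sufficiently large $n$, the optimal worst-case error under $\epsilon$-differential privacy is*
$$\Theta\big(e^{-\epsilon}n^{N/(N+1)}\big)\ \text{ if }L=2,\qquad \Theta\Big(\frac{e^{-\epsilon}\,n}{(\ln^{(L-2)}n)^{1/N}}\Big)\ \text{ if }L\ge3 .$$
*The implied constants depend only on $N$.*

## 9 Related Work

Kuo et al. [2] introduced hierarchical group size release, and Fioretto et al. [1] developed optimization-based post-processing for it. Both keep the region names and evaluate accuracy experimentally. The release of profiles with $L\ge2$ does not appear to have been studied.

The case $L=1$ is the anonymized, or unattributed, histogram problem. After the work of Hay et al. [9], Blocki et al. [10], and Aldà and Simon [11], its optimal error was determined by Suresh [3] and Manurangsi [4]. Ghazi et al. [12] treat it in the shuffle and pan-private models. Separating small from large counts, inserting dummy counts, and using a geometric grid all appear in [3] for one level.

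Blocki et al. apply the exponential mechanism [7] to the set of integer partitions, and their argument extends to profiles. Pach et al. [8] show that the logarithm of the number of unlabeled rooted trees with $v$ vertices and fixed depth $j\ge3$ is asymptotic to $(\pi^2/6)\,v/\ln^{(j-2)}v$. A profile is such a tree with $j=L+1$ and $v\le(L+1)n+1$. This gives the baseline $O(n/(\epsilon\ell))$ for fixed $L$. It is no better than the trivial bound once $\epsilon\le1/\ell$, and Theorem 1 shows that it is tight for constant $\epsilon$.

Adding noise along the edges of a graph of types is due to work on Blowfish privacy [13]. Projecting a noisy signed measure in a transport distance appears in He et al. [16]. Boedihardjo et al. [14, 15] relate private release in a metric space to its covering and packing numbers. In the synthetic-data setting of [14, 16], an individual is a point of a bounded metric space. Here a point is a whole subregion of unbounded size, and an individual moves it by one step. The recursive matching of Lemma 1 has the same form as the tree mover's distance [17].

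Lemma 6 is Assouad's method [20], as applied in [3, 4]. Lemma 8 uses the polynomial set systems of Nisan and Wigderson [18]. Its strategy of reducing an unlabeled problem to a labeled one through robust asymmetry parallels the self-ordered graphs of Goldreich and Wigderson [19].

## 10 Conclusions

This paper determined the accuracy with which a census hierarchy can be privately released up to renaming. The square-root error of group size queries is special to one level. With two levels the gain over named regions is a factor $\ln n$, and each further level replaces the gain by its logarithm.

The results concern worst-case rates. The constants are large and were not optimized, and no experiments are reported. Three questions remain open: the dependence on small $\epsilon$ in Theorem 3, the dependence on $L$ when $\epsilon$ is large and $L$ exceeds $\log^*n$, and the best error on a given public hierarchy.

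## A Missing Proofs

**Proof of Lemma 1.** (a) Let $d'$ denote the minimum over permutations. Appending the same element $c$ to both lists does not change $d'$. The two copies can be matched to each other at no cost. If they are instead matched to $c_i$ and $c'_j$, then matching $c_i$ with $c'_j$ costs no more, by the triangle inequality. Hence $d'$ depends only on $X$ and $Y$, and $d'(X+V,Y+V)=d'(X,Y)$ for every profile $V$.

Composing permutations shows that $d'$ satisfies the triangle inequality. Since $d'\le1$ on neighbors, $d'\le d$. Moving each child along a shortest path to its partner gives $d\le d'$. For $k=1$, uncrossing two pairs of integers never increases the cost, so sorting is optimal.

(b) By exchanging $u_i$ and $v_i$, assume $y_i\ge0$. Let $U=\sum_i y_i[u_i]$ and $V=\sum_i y_i[v_i]$, so that $X+V=Y+U$. Then
$$d(X,Y)=d(X+V,Y+V)=d(Y+U,Y+V)=d(U,V)\le\sum_iy_i\,d(u_i,v_i).\qquad\square$$

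**Proof of Lemma 2.** The map from a profile to the multiset of all its group sizes sends neighbors to neighbors. So $d(X,\hat X)$ is at least the $L_1$ distance between the two sorted lists of group sizes, padded with zeros. Let $\hat X$ have $\hat G$ groups. If $\hat G>G$, this distance is at least the total size of the $\hat G-G$ smallest groups of $\hat X$. If $\hat G<G$, it is at least $G-\hat G$. In both cases the repair moves $\hat X$ by at most $d(X,\hat X)$. $\square$

The next two proofs write $p=e^{-\gamma m}$. By (2), $e^{\gamma m/2}\ge\gamma^2m^2/8\ge6m$. Therefore
$$e^{-\gamma m/2}\le\frac1{6m},\qquad p\le\frac{\gamma}{100},\qquad h(0)\le p,\qquad 1-h(s)\le p\ \text{ for }s\ge2m. \tag{3}$$

**Proof of Lemma 3.** Since $\hat X$ is a function of $\tilde X$, it suffices to treat $\tilde X$. All laws below are on the countable group of finitely supported integer vectors. Inequalities between laws are pointwise, $*$ is convolution, and $\mathbf 1_v$ is the point mass at $v$.

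Let $\mu_c$ be the law of $[\mathcal M(c)]$, and let $\nu$ be the law of the noise in step 3. The contribution $[\bar c]$ of a child $c$ has law
$$K_c=h(|c|)\,\mu_c+(1-h(|c|))\,\mathbf 1_{[\pi(c)]}.$$

*Step 1: changing one child.* The claim is that
$$K_c*\nu\le e^{\epsilon'+\gamma}K_{c'}*\nu\qquad\text{whenever }c\sim c'. \tag{4}$$
By hypothesis, $\mu_c\le e^{\epsilon'}\mu_{c'}$. By condition 3 of Definition 3, the vector $[\pi(c)]-[\pi(c')]$ is zero or is produced by shifting one $Z_{uv}$ by one. Hence $\mathbf 1_{[\pi(c)]}*\nu\le e^{\epsilon_0}\mathbf 1_{[\pi(c')]}*\nu$.

Both $h$ and $1-h$ change by a factor at most $e^\gamma$ between consecutive sizes, except between $2m$ and $2m+1$ in the hard case. Outside this exception, (4) follows term by term.

In the exception, let $u$ be the neighbor of size $2m$ and $v$ the one of size $2m+1$. Then $K_v=\mu_v$. Since $q<1/(6m)$, it follows that $\epsilon>1$, and so $\pi(u)=u$. Also
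$$\mathbb E\,d(\mathcal M(u),u)\le q(2m+m)\le\tfrac12 .$$
Thus $\mathcal M(u)=u$ with probability at least $1/2$, that is, $\mathbf 1_{[u]}\le2\mu_u$. By (3),
$$e^{-\gamma}\mu_u\le(1-p)\mu_u\le K_u\le(1+2p)\mu_u\le e^\gamma\mu_u .$$
With the privacy of $\mathcal M$, this gives (4) in both directions.

*Step 2: adding an empty child.* The total contribution of the appended children has law $P=\sum_{j\ge0}(1-e^{-\gamma})e^{-\gamma j}K_\emptyset^{*j}$. Shifting the index gives $P*K_\emptyset\le e^\gamma P$. Since $K_\emptyset\ge(1-p)\mathbf 1_0$, also $P*K_\emptyset\ge e^{-\gamma}P$.

*Step 3: conclusion.* Let $X=V+[c]$ and $X'=V+[c']$ with $c\sim c'$. Let $K_V$ be the convolution of the laws $K_u$ over the children $u$ of $V$, and put $\Lambda_c=P*K_V*K_c*\nu$. By (4), $\Lambda_c\le e^{\epsilon'+\gamma}\Lambda_{c'}$.

If $c\ne\emptyset$, the law of $\tilde X$ on input $X$ is $\Lambda_c$. If $c=\emptyset$, that law is within a factor $e^{\gamma}$ of $\Lambda_c$ in both directions, by Step 2. The same holds for $c'$. At most one of $c,c'$ is empty, so the total factor is at most $e^{\epsilon'+2\gamma}$. $\square$

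**Proof of Lemma 4.** The vector $-Z$ is feasible in Model 1, so the optimum $y$ costs at most $\sum d(u,v)|Z_{uv}|$. By Lemma 1(b) and (1),
$$\mathbb E\,d(\hat X,\bar X)\le\mathbb E\sum_{(u,v)\in E}d(u,v)\,|Z_{uv}+y_{uv}|\le 2W\,\mathbb E|Z|\le12qW/\theta .$$

By Lemma 1(a), $d(X,\bar X)\le\sum_cd(c,\bar c)$, where the sum includes the appended children. Their expected number is at most $1/\gamma$, and each costs at most $h(0)qA$ in expectation. By (3), together they cost at most $qA$.

A child $c$ of size $s\ge1$ has expected cost at most
$$q\beta s+h(s)\,qA+(1-h(s))\,d(c,\pi(c)).$$
Here $h(s)\le2s/m$. This is trivial for $s\ge m/2$, and otherwise $h(s)\le e^{-\gamma m/2}\le1/m$. There are three cases for the last term.

1. If $s\le2m$, it is at most $q\eta s$.
2. If $s>2m$ in the hard case, it is zero.
3. If $s>2m$ and $q\ge e^{-\gamma m/2}$, it is at most $ps\le qe^{-\gamma m/2}s\le qs/m$.

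As $A\ge1$, the child costs at most $qs(\beta+\eta+3A/m)$. Summing over the children proves the lemma. $\square$

The next two proofs use a standard bound. For any $x>0$, the number of partitions of size at most $P$ is at most
$$e^{xP}\prod_{s\ge1}(1-e^{-xs})^{-1}=\exp\Big(xP+\sum_{j\ge1}\frac1{j(e^{xj}-1)}\Big)\le e^{xP+2/x}.$$
Taking $x=\sqrt{2/P}$ gives
$$\#\{c\in\mathcal X_1:|c|\le P\}\le e^{3\sqrt P}. \tag{5}$$

**Proof of Lemma 5.** Let $\Gamma$ contain, for each $j\ge0$, the multiples of $\max\{1,2^j/t\}$ in $[2^j,2^{j+1})$. It has $\min\{2^j,t\}$ elements in that interval. Rounding a positive integer down to $\Gamma$ loses at most a fraction $1/t$ of it.

Represent $c$ by its Young diagram $\Delta$. Round all row lengths down to $\Gamma$, and then all column lengths. The result $\pi(c)$ is a subdiagram missing at most $2|c|/t$ cells, so $d(c,\pi(c))\le2|c|/t$.

A cell $(i,j)$ belongs to $\pi(c)$ exactly when rounding both coordinates up to $\Gamma$ gives a cell of $\Delta$. So $\pi(c)$ is determined by $\Delta\cap\Gamma^2$. This set is again a Young diagram once $\Gamma$ is renumbered $1,2,\dots$.

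It remains to bound its number of cells. Each $(g,g')\in\Delta$ has $gg'\le M$. Let $U=\lfloor\log_2(M/t^2)\rfloor$, and define integers $i,i'$ by $g\in[2^it,2^{i+1}t)$ and $g'\in[2^{i'}t,2^{i'+1}t)$. Then $i+i'\le U$, so
$$|\Delta\cap\Gamma^2|\le t^2\sum_{i+i'\le U}2^{\min\{i,0\}+\min\{i',0\}}\le t^2\big((U+1)^2+2(U+3)+1\big)\le t^2(U+3)^2 .$$
The three terms account for zero, one, and two negative indices. The middle one uses $\sum_{j\ge1}2^{-j}(U+j+1)=U+3$. Now apply (5). $\square$

**Proof of Theorem 2.** *Sizes of the tables.* The definitions give
$$m_1=2^9ta^2,\qquad A_1=2^{15}ta^3,\qquad 2m_2=2^{18}t^2a^3 .$$
The first table has length $4m_1$. For $k\ge2$, the map $\pi$ takes at most $B_k$ values, as follows.

1. For $k=2$ and $\epsilon\le1$, Lemma 5 gives at most $\exp(3t(21+3\log_2a))\le B_2$ values. The loss can be taken as $\eta=6/t$, because $q\ge1/e$.
2. For $k=2$ and $\epsilon>1$, one has $a=1$, and (5) gives at most $e^{1536t}\le B_2$ values.
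3. For $k\ge3$, list the individuals of a profile in $\mathcal X_{k-1}$ in depth-first order. The profile is determined by the heights, in $\{0,\dots,k-1\}$, of the lowest common ancestors of consecutive individuals. So there are at most $k^{s-1}$ profiles of size $s\ge1$, and at most $k^{2m_k}$ of size at most $2m_k$.

Two values of $\pi$ are at distance at most $4m_k$. Hence the $k$-th table has length at most $2m_kB_k^2$ for $k\ge2$. In all cases its length $W$ satisfies $A_{k-1}+12W/\theta\le A_k$.

*Accuracy and privacy.* Since $A_k\ge m_k\ge2A_{k-1}$, one has $A_{k-1}\ge128\cdot2^ka^2$. Therefore $m_k\ge2048\cdot4^ka^2\ge48/\gamma_k^2$.

The mechanism $\mathcal M_0$ is $\epsilon_0$-differentially private, and it is $(0,A_0)$-accurate by (1). By induction with Lemma 4, $\mathcal M_k$ is $(\beta_k,A_k)$-accurate with
$$\beta_k\le\frac6t+\sum_{j=1}^k\frac3{2^jt}\le\frac9t\le1 .$$
So (2) holds at every step. By Lemma 3, the privacy loss of $\mathcal M_L$ is at most $\epsilon_0+2\sum_{k\ge1}\gamma_k=\epsilon$.

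*Growth of $A_k$.* Clearly $t\le A_k$ for $k\ge1$. Since $2a\le(2/\theta)^2$, there is an absolute constant $C_1$ with $\ln(A_2^5)\le C_1t\ln(2/\theta)$.

For $k\ge3$, write $A=A_{k-1}$. Then $A\ge\max\{128\cdot2^k,\,t,\,25a\}$, so $m_k\le A^3$ and
$$\ln A_k=\ln(25a\,m_k)+4m_k\ln k\le4\ln A+A^4/2\le A^4 .$$
Thus
$$A_k^5\le\exp(A_{k-1}^5), \tag{6}$$
and iterating (6) proves the bound. $\square$

**Proof of Theorem 1(a).** Let $\kappa=\ln(2/\theta)$ and $\ell_0=16C_1$.

Suppose first that $\ell<16C_1\kappa$. If $\epsilon>1$, this would give $\ell<\ell_0$, which is excluded. So $\epsilon\le1$ and $q\kappa/\ell\ge1/(16eC_1)$. Returning the empty profile has error at most $n=O(R)$.

Otherwise, let $t\ge16$ be the largest power of two not exceeding $\ell/(C_1\kappa)$. Since $\ell>1$, one has $\exp^{(L-1)}(\ell)=n$. Theorem 2 then gives $t\le A_L\le n^{1/5}$, and the error of $\mathcal M_L$ is at most
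$$q(9n/t+A_L)\le10qn/t\le20C_1\,q\kappa n/\ell=O(R).$$

For the running time, note that $L$, the thresholds, the values $1/\gamma_k$, and the table sizes are all at most $A_L$. The types can be listed using the encodings that count them above, and their distances can be computed by Lemma 1(a).

There are $O(Ln)$ calls on actual groups and regions. By (3), each call makes at most $p/\gamma\le1/100$ calls on appended children in expectation, so the expected total is also $O(Ln)$. Each call solves at most one minimum-cost flow problem of polynomial size and returns a profile of expected size $O(n)$. $\square$

**Proof of Lemma 6.** Draw $x$ uniformly, let $Y$ be the output on $D(x)$, and let $\hat x$ minimize $d(\varphi(\hat x),Y)$. Then
$$\tfrac78w\|\hat x-x\|_1\le d(\varphi(\hat x),\varphi(x))\le2\,d(Y,\varphi(x)).$$

Fix all bits except the $i$-th. Let $e_0$ and $e_1$ be the probabilities that $\hat x_i\ne x_i$ when $x_i=0$ and $x_i=1$, respectively. Group privacy gives
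$$1-e_1\le e^{w\epsilon}e_0+\delta',\qquad 1-e_0\le e^{w\epsilon}e_1+\delta',$$
where $\delta'=\delta\sum_{j<w}e^{j\epsilon}$. If $\epsilon\ge1$ then $w=1$, and if $\epsilon<1$ then $w\epsilon\le1$. In both cases $e^{w\epsilon}\le e/q$ and $\delta'\le e/6<1/2$. Hence
$$\frac{e_0+e_1}2\ge\frac{1-\delta'}{1+e^{w\epsilon}}\ge\frac q8 .$$
Summing over $i$ gives $\mathbb E\,d(Y,\varphi(x))\ge\frac7{16}\cdot wF\cdot\frac q8\ge qwF/20$. $\square$

**Proof of Lemma 7.** For $i=1,\dots,\rho J$, let $g_i=2^{\lfloor(i-1)/\rho\rfloor}$ and $w_i=w/g_i$. For each $i$, the dataset $D(x)$ has $g_i$ groups of size
$$1+x_iw_i+\sum_{i'>i}w_{i'} .$$
Setting bit $i$ adds $g_iw_i=w$ individuals. The sizes are nonincreasing in $i$ for every $x$, so Lemma 1(a) gives $d(\varphi(x),\varphi(y))=w\|x-y\|_1$. The population is
$$\sum_ig_i+\sum_{i\le i'}g_iw_{i'}\le2\rho w+w\rho^2\sum_{0\le j\le j'<J}2^{j-j'}\le4w\rho^2J.\qquad\square$$

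**Proof of Lemma 8.** Consider a set of cubes with common height $k$, dimension $F$, weight $w$, and quality $\alpha$. Call it *separated* if $d(\varphi(x),\psi(y))\ge\alpha wF$ for all distinct members $\varphi,\psi$ and all $x,y$.

*Step 1: joining cubes.* Let $S$ be a subset of size $b$ of a separated set. Its *join* places disjoint copies of the members under a new root, each with its own bits:
$$\varphi_S(x)=\sum_{\varphi\in S}[\varphi(x_\varphi)],\qquad x=(x_\varphi)_{\varphi\in S}.$$
By Lemma 1(a), the distance between two joins of size $b$ is the cost of a perfect matching of their children.

Compare $\varphi_S(x)$ with $\varphi_S(y)$. If the child $\varphi(x_\varphi)$ is matched to $\varphi(y_\varphi)$, it costs at least $\alpha w\|x_\varphi-y_\varphi\|_1$. If it is matched to any other child, it costs at least $\alpha wF$, which is no smaller. So $\varphi_S$ is a cube of height $k+1$, dimension $bF$, and quality $\alpha$.

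Now let $|S'|=b$ and $|S\cap S'|\le\xi b$. Each member of $S\setminus S'$ must be matched to a different cube, so $d(\varphi_S(x),\varphi_{S'}(y))\ge(1-\xi)\alpha w\,bF$. Hence the joins of sets with pairwise intersections at most $\xi b$ form a separated set of quality $(1-\xi)\alpha$.

*Step 2: the first names.* A Hamming ball of radius $f$ in $\{0,1\}^{7f}$ has at most $(7e)^f\le32^f$ points. A greedy choice therefore gives $4^f$ words at pairwise distance at least $f$. Fix the first $7f$ bits of the given cube to each of these words in turn. This gives a separated set $\mathcal F_{k_0}$ of dimension $f$ and quality $1$. It has $p_{k_0}^4$ members, where $p_{k_0}=2^{f/2}\ge\max\{16,e^{f/3}\}$.

*Step 3: names at higher levels.* Suppose $|\mathcal F_k|=p_k^4$, where $p_k\ge16$ is a power of two. Identify $\mathcal F_k$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $p_k^2$ elements. The graphs of the polynomials of degree less than $p_k$ are subsets of size $p_k^2$, and any two meet in fewer than $p_k$ points. There are $p_k^{2p_k}\ge(4^{p_k})^4$ of them.

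Put $p_{k+1}=4^{p_k}$, and let $\mathcal F_{k+1}$ consist of the joins of $p_{k+1}^4$ such graphs. By Step 1 with $\xi=1/p_k$, every $\mathcal F_k$ is separated, with quality at least $1-\sum_j1/p_j\ge7/8$. Its members have dimension $fP_k$ and population at most $sP_k$, where $P_{k_0}=1$ and $P_{k+1}=p_k^2P_k$.

*Step 4: reaching population $n$.* Let $k$ be the least index with $sP_k|\mathcal F_k|\ge n$. Since $p_{L-1}\ge\exp^{(L-k_0)}(f/3)\ge n$, it follows that $k\le L-1$.

Also $sP_k\le n$. For $k=k_0$ this is a hypothesis. For $k>k_0$ it follows from $P_k\le P_{k-1}|\mathcal F_{k-1}|$ and the minimality of $k$. Thus $b=\lfloor n/(sP_k)\rfloor$ lies between $1$ and $|\mathcal F_k|$, and $b\ge n/(2sP_k)$.

The join of any $b$ members of $\mathcal F_k$ has quality $7/8$, population at most $n$, and dimension $bfP_k\ge fn/(2s)$. Adding roots with a single child raises its height to $L$ without changing any distance. $\square$

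**Proof of Theorem 1(b).** Let $\kappa=\ln(2/\theta)$ and
$$J=\min\{1+\lfloor\log_2(1/\theta)\rfloor,\ \lceil\ell\rceil\},\qquad \rho=64\lceil\ell/J\rceil,\qquad f=\rho J/8 .$$
Then $f$ is even, $f\ge8\ell\ge8$, and $n\le\exp^{(L-1)}(\ell)\le\exp^{(L-1)}(f/3)$. Since $J\le2\ell$, also $\rho\le192\ell/J$. The weight $w=2^{J-1}$ satisfies $w\le1/\theta$ and $w\le2^\ell\le2n^{0.7}$.

Lemma 7 gives a cube of dimension $8f$ and population at most
$$s=4w\rho^2J=32w\rho f=O(n^{0.7}\ln^2n).$$
So $s\le n$ for all $n$ above an absolute constant $n_0$. For these $n$, Lemma 8 gives a cube of height $L$ and dimension at least $n/(64w\rho)$. By Lemma 6, the error on one of its datasets is at least
$$\frac{qn}{1280\rho}=\Omega\Big(\frac{qnJ}{\ell}\Big)=\Omega\Big(n\min\Big\{q,\frac{q\kappa}{\ell}\Big\}\Big),$$
using $J\ge\min\{\kappa/2,\ell\}$. This is $\Omega(R)$, because $q\ge1/e$ when $\epsilon\le1$, and $\kappa<\ell$ when $\epsilon>1$.

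For $2\le n\le n_0$, a single group of size one or two is a cube with $F=w=1$. Lemma 6 gives error at least $q/20$, while $R\le eqn_0$.

In both cases, all datasets involved, including those used for group privacy, have the same regions and groups. These may therefore be public. $\square$

**Proof of Theorem 3.** Constants in this proof may depend on $N$. Replace $\mathcal X_0$ by $\{0,\dots,N\}$. The proofs of Lemmas 1, 3, and 4 are unchanged, and by Lemma 1(a) so are the distances.

*Upper bound.* Let $\mathcal M_1$ apply only steps 3 and 4 of Algorithm 1, with $\bar X=X$ and with $E$ the path $0,1,\dots,N$. Neighboring inputs differ by a unit shift of one $Z_{uv}$, so $\mathcal M_1$ is $\epsilon_0$-differentially private. By the first display in the proof of Lemma 4, it is $(0,A_1)$-accurate with $A_1=512N$.

For $k\ge2$, lift with $\gamma_k$ and $m_k$ defined as in Section 6, and with $\pi$ the identity on sizes up to $2m_k$.

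For $k=2$, let $E$ contain only the pairs that Definition 3 requires. At most $(s+1)^{N-1}$ group size vectors have size $s$, and each has at most $2N$ neighbors. So there are $O(m_2^N)$ pairs of length one and $O(m_2^{N-1})$ pairs of length $2m_2$. Since $m_2=O(t)$, one can take $A_2=O(t^N)$ with $A_2\ge m_2$.

For $k\ge3$, use all pairs and $A_k=25m_kB_k^2$ as before, but with a smaller $B_3$. The number of profiles of height two and size at most $M$ is at most
$$e^{xM}\prod_{s\ge1}(1-e^{-xs})^{-(s+1)^{N-1}}=\exp\Big(xM+\sum_{j\ge1}\frac1j\sum_{s\ge1}(s+1)^{N-1}e^{-xjs}\Big)\le e^{xM+O(x^{-N})} .$$
Take $M=2m_3=O(t^{N+1})$ and $x=1/t$. This allows $B_3=\exp(O(t^N))$. For $k\ge4$, inequality (6) applies as before. Hence $A_L^5\le\exp^{(L-2)}(O(t^N))$ for $L\ge3$.

As in Theorem 2, the mechanism is $\epsilon$-differentially private, and its error is at most $q(3n/t+A_L)$. For $L=2$, take $t=\Theta(n^{1/(N+1)})$. For $L\ge3$, take $t=\Theta((\ln^{(L-2)}n)^{1/N})$ with a constant small enough that $A_L^5\le n$.

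*Lower bound.* For each $v\in\{1,\dots,T\}^N$, form a region with $8v_j$ groups of size $j$, for $j=1,\dots,N$. Let one bit add a member to a fixed group of size one.

For distinct $v$, the group size vectors differ by at least $4$ in $L_1$, whatever the bits. One individual changes such a vector by at most $2$. So these $T^N$ cubes of dimension, weight, and quality one are separated. By Step 1 in the proof of Lemma 8, their join has height $2$, dimension $T^N$, quality $1$, and population $O(T^{N+1})$.

For $L=2$, take $T=\Theta(n^{1/(N+1)})$ so that the population is at most $n$, and apply Lemma 6. For $L\ge3$, let $T$ be the least multiple of $16$ with $T^N\ge24\ln^{(L-2)}n$. For large $n$, Lemma 8 applies with $k_0=2$ and $f=T^N/8$, and gives a cube of dimension $\Omega(n/T)$. Lemma 6 then gives error $\Omega(qn/T)$. $\square$
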